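# Regeneration Times and the Cost of Coupling for Positive Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Summary.** Rosenthal (1995) bounds the convergence of a Markov chain by coupling two copies of it, at most $k$ steps at a time. We determine how much such a method can lose, for reversible chains with non-negative spectrum which satisfy a one-step minorization condition and regenerate in mean time at most $T$ from every state. These chains mix in $O(T)$ iterations. For $k\le T$ we construct a coupling which takes $O(T^2/k)$ iterations. When $T/k$ exceeds an absolute constant, we construct a chain in this class, a lazy random walk on a tree, for which every such coupling takes $\Omega(T^2/k)$ iterations. Thus a one-step coupling bound can be forced to give the square of the regeneration bound, whatever small set, bivariate drift function and joint transition rule are chosen.

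**Keywords.** Coupling; Minorization condition; Regeneration time; Bivariate drift condition; Gibbs sampler; Random walk on a tree; Longest common subsequence.

## 1. Introduction.

A minorization condition can be used in two ways to study Markov chain Monte Carlo. It makes a single chain regenerate, and it lets two chains coalesce when they visit the small set together. Rosenthal (1995) develops both. His total variation bounds (Theorems 1, 5 and 12) use two chains, and his second Remark after Theorem 5 raises the possibility of defining them jointly in other ways. His Section 4 uses one chain, and ends by asking whether regeneration times alone give quantitative bounds. He points there to a comparison of coupling times with return times (Lindvall, 1992), which he finds hard to make quantitative.

Both approaches have since been refined. For two chains, see Roberts and Tweedie (1999), Douc, Moulines and Rosenthal (2004), and Hairer and Mattingly (2011). For one chain, Baxendale (2005) and Jerison (2019) show that a reversible chain with non-negative spectrum converges as fast as it regenerates. Related results on hitting times are in Aldous (1982) and Peres and Sousi (2015). It is natural to ask whether a well-chosen coupling can always match these single-chain bounds.

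Several limitations are known. Qin and Hobert (2021) bound what can be deduced from the parameters of single-step drift and minorization conditions. They show in particular that the hypotheses of Rosenthal's Theorem 12 force the small set to have stationary probability above $1/2$. This leaves room for general bivariate drift functions, other couplings, and multi-step conditions. Couplings which use the whole future are exact (Griffeath, 1975). Those which proceed step by step can miss the true rate (Burdzy and Kendall, 2000), and can take exponential time on a rapidly mixing chain (Kumar and Ramesh, 2001). These last two results compare coupling with mixing, and do not say what is possible when regeneration is fast. In the other direction, Aldous (1991) bounds the meeting time of independent reversible chains by the largest mean hitting time, but this requires every state to be easy to reach.

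In this paper we find the worst-case coupling time, up to absolute constants, for reversible chains with non-negative spectrum whose mean regeneration time is at most $T$ from every state. For couplings built at most $k$ steps at a time, with $T/k$ large, it is $T^2/k$. Here $k$ plays the role of Rosenthal's $k_0$. To match the single-chain bound on the whole class, one must therefore take $k_0$ of order $T$.

Section 2 gives the definitions and recalls the single-chain bound. Section 3 gives the upper bound (Theorem 2). Section 4 constructs the tree and gives the lower bound (Theorem 8), which is our main result. Section 5 applies it to drift and contraction methods. Proofs are in the Appendix.

## 2. Minorization conditions and couplings.

Let $P$ be a Markov kernel on a standard Borel space, reversible with respect to a probability measure $\pi$. We call $P$ *positive* if $\langle f,Pf\rangle\ge0$ for all $f\in L^2(\pi)$. This holds if $P$ is *lazy*, meaning that $P(x,\{x\})\ge1/2$ for all $x$. Suppose that

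$$(*)\qquad P(x,\cdot)\ge\epsilon\,Q(\cdot),\qquad x\in R,$$

for some set $R$, some $\epsilon>0$ and some probability measure $Q$. From a point of $R$, the next state may then be drawn from $Q$ with probability $\epsilon$. Such a draw is a *regeneration*. Let $\tau\ge1$ be the time of the first one.

For a positive integer $T$, let $\mathcal C(T)$ be the class of positive reversible chains which satisfy some condition $(*)$ with $\sup_xE_x\tau\le T$. The following bound is known in substance from the single-chain results cited above. We include a short proof.

**Proposition 1.** *If $P\in\mathcal C(T)$, then $P^{4T}(x,\cdot)\ge\pi/4$ for every $x$. Hence*

$$\|P^n(x,\cdot)-\pi\|_{\rm var}\le(3/4)^{\lfloor n/4T\rfloor}.$$

A *$k$-step coupling* consists of pairs $Z_t=(X_t,Y_t)$ and block lengths $l_t\in\{1,\dots,k\}$, for $t\ge0$, both adapted to a filtration $(\mathcal F_t)$, such that

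$$\mathcal L(X_{t+1}\mid\mathcal F_t)=P^{l_t}(X_t,\cdot),\qquad \mathcal L(Y_{t+1}\mid\mathcal F_t)=P^{l_t}(Y_t,\cdot).$$

Thus $Z_t$ gives the two positions after $n_t=\sum_{u<t}l_u$ iterations. The length of a block is fixed when the block begins. The joint law of its two outcomes is arbitrary, and may depend on the entire past. The *coupling time* is

$$S=\inf\{n_t:X_t=Y_t\}.$$

For $k=1$ these are the co-adapted couplings. Rosenthal's construction is a $k_0$-step coupling, with blocks of length $k_0$ from $R\times R$ and of length 1 elsewhere.

## 3. Bounding the coupling time from above.

**Theorem 2.** *Let $P\in\mathcal C(T)$ and $1\le k\le T$. From any initial distribution of the pair, there is a $k$-step coupling with*

$$\Pr(S>n)\le2\exp\left(-\frac{nk}{10^5\,T^2}\right),\qquad n\ge0.$$

The order $T^2/k$ is what one would guess for two independent chains which must regenerate within the same block. However, regenerations at different moments of a block can lead to nearly disjoint distributions at its end. The proof avoids this difficulty by comparing starting points for each fixed endpoint.

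## 4. Bounding the coupling time from below.

Our example is a tree with many arms joined at a root. Each arm is a sequence of wells separated by hills, and crossing a hill takes a run of unlikely upward moves. The arms have the same shape, but each has its own sequence of speeds. A coupling can efficiently share an upward move between two walkers only when their speeds agree. For most pairs of arms, this prevents it from sharing a whole crossing. The walkers then pass from well to well almost independently, and are seldom near the root together.

**The chain.** Put

$$b=10,\qquad B=b^6,\qquad \Lambda=b^{15},\qquad J=b^{150}.$$

We fix a large integer $a$, and then $\eta\in(0,1/2]$ small in terms of $a$. The proofs impose finitely many such requirements, and the lemmas below assume them. None involves the remaining parameters, which are integers $m>a$ and $k\ge1$. The letter $C$ denotes constants which do not depend on $a,\eta,m$ or $k$.

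Take a path with marked vertices $W_a,\dots,W_m$, called *wells*, beginning at $W_a$ and ending at $W_m$. The well $W_p$ has *level* $p$. The segment from $W_{p-1}$ to $W_p$ has $2p$ edges and is called *hill $p$*. The *height* $h(x)$ is the distance from $x$ to the nearest well.

Make one copy of this path, called an *arm*, for each word $s\in\{1,\dots,J\}^m$. Identify all copies of $W_a$ to form the root $o$. The copies of $W_m$ are the *leaves*. Define a generator $L$ on this tree as follows.

* A non-well $x$ in arm $s$ has *speed* $v(x)=b^{-3s_{h(x)}}$. It moves to each lower neighbor at rate $v(x)$, and to its higher neighbor, if there is one, at rate $v(x)/B$.
* A well of level $p$ moves into hill $p$ at rate $b^{-p}/B$ (if $p>a$), and into hill $p+1$ at rate $2b^{-p}$ (if $p<m$). At the root, the latter rate is divided equally among the arms.

Our chain is the lazy walk

$$P=I+(\eta/k)L.$$

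We say that each iteration takes *clock time* $\eta/k$.

Give $W_p$ the weight $w_p=(2b^7)^p$, and give a vertex $x$ of height $h\ge1$ in hill $p$ the weight $2^pB^{p-h}/v(x)$. Then $L$ is reversible with respect to these weights, once all but the root's are divided by $J^m$. Leaving out this common divisor, an edge between heights $h$ and $h+1$ in hill $p$ has conductance $2^pB^{p-h-1}$. So in every arm, hill $p$ has resistance $2^{1-p}\gamma_p$, where $\gamma_p=\sum_{r<p}B^{-r}$. Write $w=w_m$.

**Lemma 3.** *The leaves have total stationary probability at least $0.999$. From any initial state:*

*(i) the mean clock time to reach $o$ is at most $w/2$;*

*(ii) in the iterations completed by clock time $H$, the mean clock time spent at $o$ is at most $w_a(H+w)/w$, and the mean clock time spent away from the leaves is at most $w+(H+w)/1000$.*

**One block.** In the next three lemmas, $(X',Y')$ is any coupling of $P^l(x,\cdot)$ and $P^l(y,\cdot)$, with $l\le k$. We write $\theta=\eta l/k$ for the clock length of the block, and $\lambda=-L(x,x)-L(y,y)\le1$.

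For $x$ in arm $s$, let $u(x)$ be the word $s_1\cdots s_{h(x)-1}$, which is empty if $h(x)\le1$. Let $\ell(x,y)$ be the length of a longest common subsequence of $u(x)$ and $u(y)$. Set ${\rm pos}(x)=p$ at a well of level $p$, and ${\rm pos}(x)=p-\frac12$ inside hill $p$. For a pair of levels $z=(i,j)$, define

$$d_i(x)=\lfloor|{\rm pos}(x)-i|\rfloor,\qquad U_z(x,y)=b^{4h(x)+4h(y)-3\ell(x,y)}\,\Lambda^{-d_i(x)-d_j(y)},\qquad \rho_z=b^{-7\min z}.$$

The term in $\ell$ allows for the upward moves which a coupling can share.

**Lemma 4.** *We always have $EU_z(X',Y')\le(1+C\theta\lambda)U_z(x,y)$. If $x$ and $y$ are not both wells, then*

$$EU_z(X',Y')\le\left(1-\tfrac12b^{-3J}\theta\right)U_z(x,y).$$

For two arms $s,s'$, let $\kappa(s,s')$ be the largest $p\in(a,m]$ such that their first $p$ letters have a common subsequence longer than $p/3$. If there is no such $p$, put $\kappa(s,s')=a$. For vertices, let $\kappa(x,y)$ be the value for their arms, or $a$ if either vertex is the root. Put

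$${\rm lev}(x,y)=\lceil\max({\rm pos}(x),{\rm pos}(y))\rceil.$$

Call $(x,y)$ *bad* if ${\rm lev}(x,y)\le\kappa(x,y)$, and *good* otherwise. Every pair $(x,x)$ is bad. Every good pair satisfies $3\ell(x,y)\le{\rm lev}(x,y)$.

We now watch the chain on its wells, a standard device in metastability (see Beltrán and Landim, 2010). Let $\varphi_i(x)$ be the probability that the first well visited from $x$, time 0 included, has level $i$. Then $L\varphi_i=0$ off the wells. At a well of level $p$ we have $L\varphi_i=\mathcal A(p,i)$, where $\mathcal A$ is the birth-and-death generator on $\{a,\dots,m\}$ whose rates are the conductances of the hills divided by $w_p$:

$$\mathcal A(p,p+1)=b^{-7p}/\gamma_{p+1},\qquad \mathcal A(p,p-1)=b^{-7p}/(2\gamma_p).$$

Let $\mathcal G$ be the generator of two *independent* copies of $\mathcal A$. It is reversible with respect to $w(z)=w_iw_j$.

**Lemma 5.** *If $(x,y)$ is good and $z=(i,j)$, then*

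$$E[\varphi_i(X')\varphi_j(Y')]-\varphi_i(x)\varphi_j(y)\le\theta\,[\varphi_j(y)L\varphi_i(x)+\varphi_i(x)L\varphi_j(y)]+C\theta\lambda\rho_zU_z(x,y).$$

A walker chooses a new arm whenever it moves out of $o$; we call such a move an *exit*. The new arm may happen to resemble the other walker's arm. We account for this with the weight

$$\omega(x,y)=\Lambda^{\min(\kappa(x,y),\,{\rm lev}(x,y))-a}\ \ge 1.$$

Put $\Phi_z(x,y)=\varphi_i(x)\varphi_j(y)+C_1\rho_zU_z(x,y)$, with $C_1$ a large absolute constant. Write $|z-z'|$ for the $\ell^1$ distance.

**Lemma 6.** *Let $(x,y)$ be good, and put $\Delta=E[(\omega\Phi_z)(X',Y')]-(\omega\Phi_z)(x,y)$. If $x$ and $y$ are not both wells, then $\Delta\le0$. If they are wells, with pair of levels $z'$, then*

$$\Delta\le\theta\,\omega(x,y)\left[\mathcal G(z',z)+C\rho_z\,b^{-\min z'}\Lambda^{-|z-z'|}\right].$$

**Many blocks.** The relative errors $b^{-\min z'}$ decay geometrically in the level. For this reason a coupling gains only a constant factor over independence, however large $m$ is.

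**Lemma 7.** *Start any $k$-step coupling at a good pair of leaves of weight $\omega_0$, and put $\theta_t=\eta l_t/k$. For $H\ge1$, let $\zeta$ be the first $t$ at which $Z_t$ is bad or the clock time $\eta n_t/k$ is at least $H$. There is $K\ge1$, depending only on $a$, such that*

$$(i)\quad E\sum_{t<\zeta}\theta_t\,\omega(Z_t)\le K(H+\omega_0w),\qquad\qquad(ii)\quad\Pr(Z_\zeta\text{ is bad})\le\frac{K(H+\omega_0w)}{w^2}.$$

Repeated use of this lemma gives our main result.

**Theorem 8.** *There is an absolute constant $C_0$ with the following property. For all integers $k\ge1$ and $T\ge C_0k$, there are a lazy nearest-neighbor chain $P\in\mathcal C(T)$ on a finite tree, with $R$ a single vertex and $\epsilon=1$, and a state $x$, such that every $k$-step coupling with $X_0=x$ and $Y_0\sim\pi$ satisfies*

$$\Pr(S>n)\ge\frac34\exp\left(-\frac{C_0\,nk}{T^2}\right),\qquad n\ge0.$$

Theorems 2 and 8 match in order, both for the mean coupling time and for the exponential rate of its tail.

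## 5. Consequences for drift and contraction methods.

For a minorization condition with $k_0$ steps, Theorem 1 of Rosenthal (1995) bounds the distance after $n$ iterations by

$$(**)\qquad(1-\epsilon)^{\lfloor j/k_0\rfloor}+\Pr(N_{n-k_0+1}<j),$$

where $N_r$ counts the coupling attempts begun before time $r$. His Theorems 5 and 12 are obtained by bounding $(**)$ from above.

**Corollary 9.** *The chain of Theorem 8 has spectral gap at least $1/(15T)$. Nevertheless, the following hold.*

*(i) Start the two copies from $x$ and $\pi$. For every minorization condition with $k_0\le k$, and every positive integer $j$, the quantity $(**)$ is at least $\frac34\exp(-C_0nk/T^2)$. This remains true if the independent updates in Rosenthal's construction are replaced by any other coupling of the same transitions.*

*(ii) Let $D$ be a function of two states which vanishes on the diagonal and is positive elsewhere. Let $l\le k$ and $\beta\ge0$. Suppose that for all $y,y'$, some coupling of $P^l(y,\cdot)$ and $P^l(y',\cdot)$ gives $D$ mean at most $\beta^lD(y,y')$. Then $1-\beta\le C_0k/T^2$.*

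**Remarks.**

1. Part (ii) includes contraction in weighted total variation, as in Hairer and Mattingly (2011), and Wasserstein contraction in any metric. With $k=1$, it gives lazy walks on trees whose coarse Ricci curvature (Ollivier, 2009) is $O(T^{-2})$ in every metric, although the spectral gap is at least $1/(15T)$.

2. The example is one component of a two-variable Gibbs sampler. Give the pair $(y,e)$ probability $2\pi(y)P(y,y')$ if $e=\{y,y'\}$ is an edge, and probability $\pi(y)(2P(y,y)-1)$ if $e=\{y\}$. Updating $e$ and then $y$ moves $y$ according to $P$. A coupling of this sampler projects to a coupling of $P$, so the lower bound applies to it too.

3. The number of states is polynomial in $T/k$, but the exponent and the constant $C_0$ are enormous. Theorem 8 concerns worst-case orders of magnitude. It does not explain the numerical slack in Rosenthal's two examples.

## 6. Conclusions.

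For positive reversible chains with mean regeneration time at most $T$ from every state, one copy of the chain proves mixing in $O(T)$ iterations. Two copies, coupled $k$ steps at a time, always prove $O(T^2/k)$, and for large $T/k$ they cannot in general prove more. Within this class, no choice of small set or drift function removes the loss. A method which removes it must look ahead by order $T$ steps, or leave the framework of Section 2.

## Appendix: Proofs.

**Proof of Proposition 1.** Put $\sigma=\epsilon1_R$ and $\mu=E_Q\tau\le T$. We use the standard facts (Nummelin, 1984) that the tours between regenerations are i.i.d., that one tour has expected occupation measure $\mu\pi$, and that $\pi(\sigma)=1/\mu$. In particular $Q\le\mu\pi$, so $Q$ has a bounded density $q$. By reversibility, $QP^n$ has density $P^nq$.

Positivity gives $\langle q,P^rq\rangle=1+\langle q-1,P^r(q-1)\rangle\ge1$ for all $r\ge0$. Hence, for $n\ge2T$,

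$$P^nq(y)\ge\sum_{l\le n}\Pr\nolimits_y(\tau=l)\,\langle q,P^{n-l}q\rangle\ge\Pr\nolimits_y(\tau\le n)\ge\tfrac12 .$$

That is, $QP^n\ge\pi/2$. Therefore $P^{4T}(x,\cdot)\ge\sum_{l\le2T}\Pr_x(\tau=l)\,QP^{4T-l}\ge\pi/4$. The last assertion is Doeblin's bound. ∎

**Proof of Theorem 2.** Keep the above notation. For $r\ge1$ and every $x$,

$$\sum_{n<r}QP^n\le(r+T)\pi,\qquad\sum_{n<r}P^n\sigma(x)\le(r+T)\pi(\sigma).\tag{1}$$

Indeed, the first regeneration after time $r$ occurs at mean time at most $r+T$. If we start from $Q$, Wald's identity shows that the occupation measure up to that time is its mean times $\pi$. If we start from $x$, it shows that this mean is at least $\mu$ times the expected number of regenerations by time $r$.

Put $\tilde\sigma=\mu\sigma/(4T)\le\sigma$, so that $\pi(\tilde\sigma)=1/(4T)$. Let $\tilde P(x,\cdot)=P(x,\cdot)-\tilde\sigma(x)Q$. By (1), for $n\le T$,

$$\pi\tilde P^n=\pi-\frac1{4T}\sum_{r<n}Q\tilde P^r\ge\pi/2.\tag{2}$$

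Let $e_l=\tilde P^{l-1}\tilde\sigma$, so that

$$P^k(x,\cdot)=\tilde P^k(x,\cdot)+\sum_{l=1}^ke_l(x)\,QP^{k-l}.$$

Suppose $k/2<l\le k$. By (2), $\|e_l\|_1\ge1/(8T)$, with norms taken under $\pi$. Positivity makes $\langle\tilde\sigma,P^n\tilde\sigma\rangle$ non-increasing in $n$. Since $0\le e_l\le P^{l-1}\tilde\sigma$ and $2l-1\ge k$, (1) gives

$$\|e_l\|_2^2\le\langle\tilde\sigma,P^{2l-2}\tilde\sigma\rangle\le\frac1{2l-1}\sum_{n<2l-1}\langle\tilde\sigma,P^n\tilde\sigma\rangle\le\frac{1+T/k}{16T^2}\le\frac{8T}k\|e_l\|_1^2.$$

(This averaging over time follows Aldous, 1982.) For each state $z$, put

$$F_z(x)=\sum_{k/2<l\le k}e_l(x)\,P^{k-l}q(z).$$

Minkowski's inequality gives $\|F_z\|_2^2\le(8T/k)\|F_z\|_1^2$. For any non-zero $F\ge0$, the Cauchy–Schwarz inequality gives

$$\iint\min(F(x),F(y))\,d\pi\,d\pi\ge\iint\frac{F(x)F(y)}{F(x)+F(y)}\,d\pi\,d\pi\ge\frac{\|F\|_1^3}{2\|F\|_2^2},$$

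where $0/0=0$. Let $\nu_{xy}(dz)=\min(F_z(x),F_z(y))\,\pi(dz)$, with total mass $|\nu_{xy}|$. Then

$$\iint|\nu_{xy}|\,d\pi\,d\pi\ge\frac k{16T}\sum_{k/2<l\le k}\|e_l\|_1\ge\left(\frac k{16T}\right)^2.\tag{3}$$

Define a block of length $k$ from $(x,y)$ as follows. With probability $|\nu_{xy}|$, move both chains to one point drawn from $\nu_{xy}/|\nu_{xy}|$. Otherwise, draw independently from the two normalized residual measures. Since $P^k(x,\cdot)-\nu_{xy}\ge\tilde P^k(x,\cdot)$, and likewise for $y$, the second alternative contributes a measure which is at least $\tilde P^k(x,\cdot)\times\tilde P^k(y,\cdot)$.

A *round* consists of $4T$ independent steps followed by $\lceil T/k\rceil$ such blocks. It lasts at most $6T$ iterations. Consider the start of any of these blocks, on the event that the round has had no common draw so far. By Proposition 1 and (2), the law of the pair on this event is at least $(\pi\times\pi)/64$. By (3), the round therefore couples the chains with probability at least

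$$\frac Tk\cdot\frac1{64}\left(\frac k{16T}\right)^2=\frac k{2^{14}T},$$

from any initial pair. Repeating rounds proves the theorem, since $6\cdot2^{14}<10^5$. ∎

**Proof of Lemma 3.** In any arm, the interior of hill $p$ has weight at most $b^{3J-p}w_p\le10^{-4}w_p$, because $a$ is large. So each arm, root included, has weight at most $1.001w$. This gives the first assertion. Also $\pi(o)\le w_a/w$.

On a tree, the mean clock time to cross an edge towards the root is the weight beyond that edge divided by its conductance. So the mean in (i) is at most $1.001w\sum_{p>a}2^{1-p}\gamma_p\le w/2$.

For (ii), first start at $o$. Perform the given number of iterations, and then continue until the chain is at $o$. This takes mean clock time at most $H+w$. The expected occupation measure is invariant, so it equals that mean times $\pi$. From any other state, add the time needed to reach $o$, none of which is spent at $o$. ∎

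In the remaining proofs we fill in each block with two paths, sampled from the chain conditioned on their endpoints, and add these paths to the filtration. Each block length is known when the block begins. So by induction, given $\mathcal F_t$, each coordinate continues as a copy of the chain $P$.

Within one block, let $N$ be the larger of the numbers of moves made by the two walkers. A walker at $x$ moves with probability at most $-\theta L(x,x)$, and makes each further move with conditional probability at most $\theta$. Thus $\Pr(N\ge r)\le\lambda\theta^r$ for $r\ge1$. For a constant $A\ge1$ and $\eta\le1/(2A)$, it follows that

$$E[A^N;\,N\ge r]\le2\lambda(A\theta)^r,\qquad r\ge1.\tag{4}$$

**Proof of Lemma 4.** A move from a non-well cannot decrease $d_i$. A downward move decreases $\ell$ by at most 1, and an upward move cannot decrease $\ell$. So, wherever the other walker is, one move multiplies $U_z$ by at most

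* $b^{-1}$, if it is downward;
* $b^4$, if it is upward from a non-well;
* $\Lambda b^4$, if it starts at a well.

Thus the ratio $\Gamma=U_z(X',Y')/U_z(x,y)$ is at most $C^N$, and (4) gives the first claim.

For the second claim, give wells speed 0, and assume by symmetry that $v=v(x)\ge v(y)$. Then $v\ge b^{-3J}$. Let $\mathcal B$ be the event that $N\ge2$ or that some move starts at a well. By (4) and the rates at the wells,

$$\Pr(\mathcal B)+E[\Gamma;\mathcal B]\le C\theta(\eta+b^{-a})\le0.01\,\theta v.$$

Outside $\mathcal B$, each walker moves at most once. We bound the contributions to $E(\Gamma-1)$ in three cases.

*Exactly one walker moves up.* The probability is at most $2\theta v/B$, and $\Gamma\le b^4$. The contribution is at most $0.02\,\theta v$.

*Both move up.* If $v(y)=v$, the same letter is appended to $u(x)$ and $u(y)$. So $\ell$ increases by 1 and $\Gamma\le b^5$, while the probability is at most $\theta v/B$. If $v(y)<v$, then $\Gamma\le b^8$, while the probability is at most $\theta v(y)/B\le\theta vb^{-9}$. Either way, the contribution is at most $0.1\,\theta v$.

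*Neither moves up.* Then $\Gamma\le1$, and $\Gamma\le0.1$ if $X$ moves down. The probability that $X$ makes exactly one move, and that it is downward, is at least $\theta v(1-\theta)$. Removing $\mathcal B$ and the upward moves of $Y$ leaves probability at least $0.9\,\theta v$. The contribution is at most $-0.81\,\theta v$.

Altogether $E(\Gamma-1)\le-\theta v/2$. ∎

**Proof of Lemma 5.** Write $\delta_X=\varphi_i(X')-\varphi_i(x)$ and $\delta_Y=\varphi_j(Y')-\varphi_j(y)$. The left side equals

$$\varphi_j(y)E\delta_X+\varphi_i(x)E\delta_Y+E\,\delta_X\delta_Y .$$

The function $\varphi_i$ vanishes unless $d_i=0$, and $L\varphi_i$ vanishes except at wells of levels $i-1,i,i+1$. Thus

$$\varphi_i\le\Lambda^{-d_i},\qquad|L\varphi_i|\le Cb^{-7i}\Lambda^{-d_i},\qquad\Lambda^{-d_i(x)-d_j(y)}\le U_z(x,y).\tag{5}$$

Now $E\delta_X$ is $\theta$ times the expected average of $L\varphi_i$ over the first $l$ positions of $X$. Each move changes $d_i$ by at most 1. So (4) and (5) give

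$$|E\delta_X-\theta L\varphi_i(x)|\le C\theta^2\lambda\,b^{-7i}\Lambda^{-d_i(x)},$$

and similarly for $Y$. By (5), this deals with the first two terms.

For the third, put $D_i(x)=B^{h(x)-i}\Lambda^{-2d_i(x)}$. The function $\varphi_i$ varies only on hills $i$ and $i+1$, where it is linear in resistance. Across an edge there between heights $h$ and $h+1$, it changes by at most $B^{h+1-i}$. So a move from any vertex $x_1$ changes $\varphi_i$ by at most $CD_i(x_1)$. It also multiplies $D_i$ by at most $C$. Hence $|\delta_X|\le C^ND_i(x)1_{N\ge1}$, and (4) gives

$$E|\delta_X\delta_Y|\le C\theta\lambda\,D_i(x)D_j(y).$$

Put $d=d_i(x)+d_j(y)$. We have $h(x)+h(y)\le i+j+d+2$. Since the pair is good, we also have $3\ell(x,y)\le\max z+d+1$. Therefore

$$\frac{D_i(x)D_j(y)}{U_z(x,y)}=b^{2h(x)+2h(y)+3\ell(x,y)-6i-6j}\Lambda^{-d}\le b^{5+\max z-4i-4j}(b^3/\Lambda)^d\le b^5\rho_z.\qquad∎$$

**Proof of Lemma 6.** We first omit the weight $\omega$. By (5), the bracket in Lemma 5 is at most $C\rho_zU_z(x,y)$. So Lemmas 4 and 5 let us choose $C_1$ such that

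$$E\Phi_z(X',Y')-\Phi_z(x,y)\le-\theta\rho_zU_z(x,y)\tag{6}$$

when $x,y$ are not both wells. At wells with levels $z'$, the bracket equals $\mathcal G(z',z)$. There we also have $U_z=\Lambda^{-|z-z'|}$ and $\lambda\le6b^{-\min z'}$, so

$$E\Phi_z(X',Y')-\Phi_z(x,y)\le\theta\left[\mathcal G(z',z)+C\rho_zb^{-\min z'}\Lambda^{-|z-z'|}\right].\tag{7}$$

Let $\mathcal E$ be the event that the block contains an exit, and write $\omega'=\omega(X',Y')$. Outside $\mathcal E$, the value of $\kappa$ does not increase. Since $(x,y)$ is good, this gives $\omega'\le\omega(x,y)$ outside $\mathcal E$. By (6) and (7), and since $\omega\ge1\ge\lambda$, it therefore suffices to prove

$$E[(\omega'-1)\Phi_z(X',Y');\mathcal E]\le\theta\lambda\rho_zU_z(x,y).\tag{8}$$

On $\mathcal E$, one walker visits $o$. If also $\varphi_i(X')\varphi_j(Y')>0$, then $\min z\le a+N$, so that $1\le b^{7(a+N)}\rho_z$. Using (5) and $U_z(X',Y')\le C^NU_z(x,y)$, we obtain

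$$\Phi_z(X',Y')\le b^{7a}C^N\rho_zU_z(x,y)\qquad\text{on }\mathcal E.\tag{9}$$

Next, fix any word $s'$ and choose $s$ uniformly. Their first $p$ letters have a common subsequence longer than $p/3$ with probability at most $4^pJ^{-p/3}$. This is a union bound over the two sets of positions, a counting argument in the manner of Chvátal and Sankoff (1975). Hence

$$E\left(\Lambda^{\kappa(s,s')-a}-1\right)^2\le\sum_{p>a}\left(4\Lambda^2J^{-1/3}\right)^p\le b^{-18a}.\tag{10}$$

Split $\mathcal E$ into $\mathcal E_1$, where exactly one walker exits, and $\mathcal E_2$, where both do. Let $\bar e$ be the expected number of exits in the block. By (4), $\bar e\le C\theta\lambda$.

On $\mathcal E_1$, either $\omega'=1$, or the walker which did not exit is still in its initial arm and the other is in an arm chosen at one of its exits. Each such choice is uniform given that walker's own past. Summing (10) over the exits gives

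$$E[(\omega'-1)^2;\mathcal E_1]\le b^{-18a}\,\bar e.\tag{11}$$

By Cauchy–Schwarz and (4), $E[(\omega'-1)C^N;\mathcal E_1]\le C\theta\lambda b^{-9a}$.

On $\mathcal E_2$ we have $\omega'\le\Lambda^N$. We also have $N\ge2$, because the good pair $(x,y)$ is not $(o,o)$. So (4) gives $E[\omega'C^N;\mathcal E_2]\le C\theta^2\lambda$.

By (9), the left side of (8) is thus at most $C(b^{-2a}+\eta b^{7a})$ times the right side. This factor is at most 1 by the choice of $a$ and then $\eta$. ∎

**Proof of Lemma 7.** (i) We first note that, for a block started at a good pair,

$$E[\omega'-1;\mathcal E]\le C\bar e.\tag{12}$$

On $\mathcal E_1$ this follows from (11), since $\omega'-1$ is an integer. On $\mathcal E_2$ we have $\omega'\le\Lambda^{N_X}+\Lambda^{N_Y}$, where $N_X$ and $N_Y$ count each walker's moves from its first exit onwards. The Markov property at that exit gives $E[\Lambda^{N_X};X\text{ exits}]\le C\Pr(X\text{ exits})$, and likewise for $Y$. This proves (12).

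Call $t$ *fresh* if $t=0$ or block $t-1$ contains an exit. Consider the blocks which begin at or after a fresh time $t<\zeta$, and before both $\zeta$ and the next fresh time. The weight at their starting points does not increase, and it equals 1 once $X$ has reached $o$. By Lemma 3(i), their contribution to $\sum\theta_u(\omega(Z_u)-1)$ has conditional mean at most $(\omega(Z_t)-1)(w/2+1)$. The clock time at $\zeta$ is at most $H+1$. So by (12),

$$E\sum_{t<\zeta}\theta_t\omega(Z_t)\le H+1+w\left[\omega_0+C\,E(\text{number of exits by clock time }H+1)\right].$$

Exits occur at rate at most 1 per unit of clock time spent at $o$. By Lemma 3(ii), their expected number is at most $2w_a(H+1+w)/w$. This proves (i).

(ii) For a pair of levels $z$, define

$$f(z)=\frac1{w(z)}\,E\sum_{t<\zeta}\theta_t\,\omega(Z_t)\,1\{Z_t\text{ is a pair of wells with levels }z\}.$$

Put $z^*=(m,m)$ and $M=\max f+\omega_0b^m/w^2$. We sum Lemma 6 up to the bounded stopping time $\zeta$.

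By reversibility, the main terms add up to $w(z)\,\mathcal Gf(z)$. A unit change in $z$ alters $w(z)b^{-\min z}$ by a factor of at most $2b^8$, which is much less than $\Lambda$. So the error terms add up to at most $CM\rho_zw(z)b^{-\min z}$. The same bound holds for the initial term $\omega_0C_1\rho_z\Lambda^{-|z-z^*|}$. Hence, for an absolute constant $C_2$,

$$0\le E(\omega\Phi_z)(Z_\zeta)\le\omega_01_{z=z^*}+w(z)\left[\mathcal Gf(z)+C_2Mb^{-8\min z}\right].\tag{13}$$

We now apply a maximum principle. Let $g(p)=(2/3)^p$ and $\psi(i,j)=g(i)+g(j)$. Since $1\le\gamma_p\le B/(B-1)$, the rates of $\mathcal A$ give

$$\mathcal Ag(p)\le-\tfrac1{13}b^{-7p}g(p)\quad(p<m),\qquad\mathcal Ag(m)\le\tfrac14b^{-7m}g(m).$$

It follows that $\mathcal G\psi(z)\le-\frac1{14}b^{-8\min z}$ for $z\ne z^*$. By (13), $\mathcal G(f-15C_2M\psi)>0$ away from $z^*$. So $f-15C_2M\psi$ attains its maximum at $z^*$, and

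$$\max f\le f(z^*)+30C_2M(2/3)^a\le f(z^*)+M/2,$$

because $a$ is large. Together with (i), this gives

$$M\le2f(z^*)+2\omega_0b^m/w^2\le K'(H+\omega_0w)/w^2,\tag{14}$$

where $K'$ depends only on $a$.

Finally, let $(x,y)$ be bad, with ${\rm lev}(x,y)=p$. Then $\omega(x,y)=\Lambda^{p-a}$ and $\sum_{i,j\le p}\varphi_i(x)\varphi_j(y)=1$. So $\sum_z\Lambda^{a-\max z}(\omega\Phi_z)(x,y)\ge1$. Using (13) again, with $\mathcal Gf\le CM$, we get

$$\Pr(Z_\zeta\text{ is bad})\le\omega_0\Lambda^{a-m}+CM\sum_z\Lambda^{a-\max z}w(z).$$

Now $w(z)\le(0.4\Lambda)^{\max z}$. So the sum is at most $C\Lambda^a$, and $\Lambda^{-m}\le w^{-2}$. Thus (14) proves (ii). ∎

**Proof of Theorem 8.** The numbers $a,\eta,K$ are now absolute constants. Let $m$ be the largest integer with $kw_m/\eta\le T$, so that $w\ge\eta T/(2b^7k)$. By taking $C_0$ large, we may assume that $m$ exceeds any given absolute constant.

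Take $R=\{o\}$, $\epsilon=1$ and $Q=P(o,\cdot)$. By Lemma 3(i), $E_y\tau\le1+kw/(2\eta)\le T$ for every $y$. So $P\in\mathcal C(T)$.

Put $\Omega=200K$ and $H=w^2/(200K)$. Let $\mathcal D$ be the set of pairs of leaves with $\omega\le\Omega$. Since $m$ is large, $\Omega w\le H$. Every pair in $\mathcal D$ is good, because a bad pair of leaves has weight $\Lambda^{m-a}>\Omega$.

Start the coupling in $\mathcal D$, and take $\zeta$ as in Lemma 7. We have three estimates.

* By Lemma 7(ii), $Z_\zeta$ is bad with probability at most $0.01$.
* By Lemma 7(i), the blocks $t<\zeta$ with $\omega(Z_t)>\Omega$ have mean total clock length at most $0.01H$.
* A walker stays put throughout a block with probability at least $1/2$. So by Lemma 3(ii), the blocks $t<\zeta$ for which $Z_t$ is not a pair of leaves have mean total clock length at most $4[w+(H+1+w)/1000]\le0.01H$.

By Markov's inequality, with probability at least $0.9$ the pair $Z_\zeta$ is good and the blocks $t<\zeta$ starting outside $\mathcal D$ have total clock length less than $H/4$. On this event the clock has reached $H$ at $\zeta$. The blocks $t<\zeta$ starting at clock time $H/2$ or later then have total length at least $H/2-1\ge H/4$, so one of them starts in $\mathcal D$. The walkers have not met by then, since diagonal pairs are bad.

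We restart the argument at the first such block. By induction, from any pair in $\mathcal D$,

$$\Pr(\eta S/k>rH/2)\ge0.9^r,\qquad r=0,1,2,\dots.$$

Now let $x$ be any leaf and let $Y_0\sim\pi$. All leaves have the same stationary probability, so Lemma 3 and (10) give $\Pr(Z_0\in\mathcal D)\ge0.99$. Therefore

$$\Pr(S>n)\ge0.99\cdot0.9^{\,1+2\eta n/(kH)}.$$

Since $0.99\cdot0.9>3/4$, and $2\eta/(kH)=400K\eta/(kw^2)$ is at most an absolute constant times $k/T^2$, the theorem follows. ∎

**Proof of Corollary 9.** By Proposition 1, every eigenvalue other than 1 is at most $(3/4)^{1/(4T)}\le1-1/(15T)$.

For (i), each of the constructions described is a $k$-step coupling. Each attempt succeeds with conditional probability at least $\epsilon$. On the event $N_{n-k_0+1}\ge j$, at least $j$ attempts are complete by time $n$. So $(**)$ is at least $\Pr(S>n)$, and Theorem 8 applies.

For (ii), iterate the given couplings in blocks of length $l$. The state space is finite, so $\Pr(S>lt)\le\Pr(X_t\ne Y_t)=O(\beta^{lt})$. Letting $t\to\infty$ in Theorem 8 gives $\beta\ge\exp(-C_0k/T^2)\ge1-C_0k/T^2$. ∎

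## REFERENCES

D.J. Aldous (1982), Some inequalities for reversible Markov chains. J. London Math. Soc. **25**, 564-576.

D.J. Aldous (1991), Meeting times for independent Markov chains. Stoch. Proc. Appl. **38**, 185-193.

P.H. Baxendale (2005), Renewal theory and computable convergence rates for geometrically ergodic Markov chains. Ann. Appl. Prob. **15**, 700-738.

J. Beltrán and C. Landim (2010), Tunneling and metastability of continuous time Markov chains. J. Stat. Phys. **140**, 1065-1114.

K. Burdzy and W.S. Kendall (2000), Efficient Markovian couplings: examples and counterexamples. Ann. Appl. Prob. **10**, 362-409.

V. Chvátal and D. Sankoff (1975), Longest common subsequences of two random sequences. J. Appl. Prob. **12**, 306-315.

R. Douc, E. Moulines, and J.S. Rosenthal (2004), Quantitative bounds on convergence of time-inhomogeneous Markov chains. Ann. Appl. Prob. **14**, 1643-1665.

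D. Griffeath (1975), A maximal coupling for Markov chains. Z. Wahrsch. verw. Gebiete **31**, 95-106.

M. Hairer and J.C. Mattingly (2011), Yet another look at Harris' ergodic theorem for Markov chains. In Seminar on Stochastic Analysis, Random Fields and Applications VI, 109-117. Birkhäuser, Basel.

D.C. Jerison (2019), Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.

V.S.A. Kumar and H. Ramesh (2001), Coupling vs. conductance for the Jerrum-Sinclair chain. Random Structures and Algorithms **18**, 1-17.

T. Lindvall (1992), Lectures on the Coupling Method. Wiley, New York.

E. Nummelin (1984), General Irreducible Markov Chains and Non-Negative Operators. Cambridge University Press.

Y. Ollivier (2009), Ricci curvature of Markov chains on metric spaces. J. Funct. Anal. **256**, 810-864.

Y. Peres and P. Sousi (2015), Mixing times are hitting times of large sets. J. Theoret. Prob. **28**, 488-519.

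Q. Qin and J.P. Hobert (2021), On the limitations of single-step drift and minorization in Markov chain convergence analysis. Ann. Appl. Prob. **31**, 1633-1659.

G.O. Roberts and R.L. Tweedie (1999), Bounds on regeneration times and convergence rates for Markov chains. Stoch. Proc. Appl. **80**, 211-229.

J.S. Rosenthal (1995), Minorization conditions and convergence rates for Markov chain Monte Carlo. J. Amer. Stat. Assoc. **90**, 558-566.
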